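# Two Ways to Get Lost: A Quasi-Polynomial Characterization of Adaptive BAPO Bandwidth for Set Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded attention prefix oracle (BAPO) model attributes reasoning failures of language models to limited bandwidth between a prefix of the input and the remaining suffix. Its hardness results have so far been proved one problem at a time. We give a general account for *set problems*: total decision problems whose answer depends only on which of $N$ possible tokens occur. We work with *adaptive* BAPOs, whose attention steps run in sequence and may read the prefix summary. These include the original model and its multi-layer variants.

We prove that two patterns, modeled on SetDiff and Match3, determine the bandwidth of every set problem up to a quasi-polynomial gap. If the largest pattern has size $\omega$, then the deterministic and randomized bandwidths both lie between $\Omega(\omega^{1/3}/\log N)$ and $\omega^{O(\log\omega)}\operatorname{polylog}N$. The upper bound uses a prefix oracle that only searches for pairs of tokens. In particular, every constant-bandwidth set problem is solved by $\operatorname{polylog}N$ such searches. We also show that these problems are PAC-learnable under every distribution in time $N^{\operatorname{polylog}N}$.

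## 1 Introduction

Large language models (LLMs) can find one fact in a long context, yet often fail to combine many. Schnabel et al. [1] explain this with the BAPO model. The input is cut into a prefix and a suffix, and only $a$ summary bits and $b$ attended tokens may cross the cut. They prove that Index and Match2$_n$ need constant bandwidth, while Reachability, Match3$_n$ and SetDiff need more. Their experiments largely follow this division.

These examples leave two general questions open. The first, raised in [1], is which problems need high bandwidth however the model is refined. A list of hard problems does not tell us whether other kinds of hardness remain to be found.

The second is what low bandwidth guarantees. A BAPO has unbounded computation on both sides of the cut, and any problem becomes easy when its input is written twice [2]. Altabaa et al. [3] find that theories with unbounded local computation call many tasks easy that transformers fail to learn.

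We address both questions for problems in which each token is a fact, and the order and repetition of facts do not matter. Graph reachability, entailment from premises, record lookup and set comparison all have natural versions of this kind. We require an answer for every set of facts.

**Theoretical contributions.** We isolate two patterns. A *SetDiff pattern* requires checking that none of many items is missing. A *Match3 pattern* places many independent matching problems in the prefix and lets the suffix choose one. We show that either pattern forces high bandwidth, even with randomness and adaptive attention (Theorem 1).

Our main result is the converse (Theorem 2). A set problem with no large pattern has a deterministic adaptive BAPO whose bandwidth is quasi-polynomial in the pattern size and polylogarithmic in the vocabulary size. Its prefix oracle reads the input only through searches for pairs of tokens. We also show that set problems of polylogarithmic bandwidth are learnable from examples in quasi-polynomial time (Theorem 3).

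**Implications.** Within these losses, two of the examples in [1] account for all high-bandwidth set problems. The contrast between Match2 and Match3 [4] turns out to be general, since every low-bandwidth set problem reduces to a small number of pair searches. Theorem 3 also gives a rigorous instance of the suggestion in [1] that low bandwidth may help generalization.

## 2 A communication model for sets of facts

Let $\Sigma$ be a vocabulary of $N\ge2$ tokens, and let $\lambda=\lceil\log(N+1)\rceil$. Logarithms are base 2, and all implicit constants are absolute.

A *set problem* is a function $p:2^\Sigma\to\{0,1\}$. Its answer on a string is its value on the set of tokens in that string. For example, the tokens of Reachability are edges, source marks and target marks. The answer is 1 if some marked source reaches some marked target. Every set problem has an $(N,0)$-BAPO, so we measure bandwidth against $N$, as in the BAPO-$\Sigma$-hardness of [1].

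**Adaptive BAPOs.** Informally, the suffix first reads the summary and then attends to prefix tokens one at a time.

**Definition 1.** An *adaptive $(a,b)$-BAPO* has a prefix oracle $f$ that maps the prefix to $a$ bits. The suffix side knows the suffix, the split index and the output of $f$. It makes at most $b$ attention steps and then answers.

In each step, it uses everything it knows to choose a score $g(u,t)\in[0,1]$ for every token $u$ and position $t$. It receives the prefix token with the highest positive score, together with its position. Ties go to the left, and the step returns $\bot$ if no prefix token has positive score.

The BAPO *solves* $p$ if it is correct for every input and split. A *randomized* adaptive BAPO is a distribution over these that is correct with probability at least $2/3$ for every input and split.

A $d$-layer score-BAPO of [1] with bandwidths $(a,b)$ is an adaptive $(a,bd)$-BAPO. Randomized attention can also sample from a softmax distribution, by adding Gumbel noise to the logits. We write $\beta=a+b+2$ throughout.

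**Pairwise BAPOs.** Our upper bounds use a much more restricted device. A *retrieval* from a set $x$ specifies an ordered list of tokens and returns the first one in $x$. A *pair search* specifies an ordered list of sets of size one or two and returns the first one contained in $x$. Both return $\bot$ if there is none.

**Definition 2.** A *pairwise BAPO of cost $Q$* is a deterministic procedure of the following form. The prefix oracle makes at most $Q$ adaptive pair searches in the set of prefix tokens and sends the results. The suffix side makes at most $Q$ adaptive retrievals from that set and answers.

This is an adaptive $(2\lambda Q,Q)$-BAPO that ignores positions.

**Assumptions.** In [1], attention cannot read the output of $f$. We allow this because later transformer layers can use what earlier layers have gathered. Results that *assume* low bandwidth therefore apply to every variant in [1]. Results that *construct* a BAPO use the added ability. As in [1], computation is free, and the search lists may depend arbitrarily on $p$.

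## 3 A bandwidth dichotomy

Table 1 summarizes the results. Complete proofs of the theorems are in Appendix A.

| Assumption on the set problem | Conclusion | Result |
|---|---|---|
| SetDiff pattern of size $k$ | $\beta=\Omega(k^{1/3})$ | Thm. 1 |
| Match3 pattern of size $m$ | $\beta=\Omega(m/\lambda)$ | Thm. 1 |
| No pattern larger than $\omega\ge3$ | Pairwise cost $\omega^{O(\log\omega)}\lambda^{O(1)}$ | Thm. 2 |
| Bandwidth $\beta$ | Pairwise cost $(\beta\lambda)^{O(\log\beta)}$ | Cor. 2 |
| Bandwidth $\beta$ | Learnable in time $N^{(\beta\lambda)^{O(1)}}$ | Thm. 3 |

*Table 1: Overview. Bandwidth refers to randomized adaptive BAPOs.*

### 3.1 Two patterns that force high bandwidth

**Definition 3.** A *SetDiff pattern of size $k$* is a set $z$ with disjoint subsets $E_1,\dots,E_k$ such that $p(z\setminus E_j)\ne p(z)$ for every $j$. Let $\operatorname{diff}(p)$ be the largest such $k$.

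In the decision version of SetDiff, let $z$ describe two equal lists of $k$ items. Deleting any item from the second list changes the answer. The quantity $\operatorname{diff}(p)$ is the monotone block sensitivity of [5], with presence and absence exchanged.

For the second pattern, let $q=100m$, and let $X,Y$ be independent uniform matrices in $[q]^{m\times m}$. A *hit* is a cell with $X_{ij}=Y_{ij}$. Write $\operatorname{hit}_i$ for the number of hits in row $i$.

**Definition 4.** A *Match3 pattern of size $m$* consists of maps $A,B:[q]^{m\times m}\to2^\Sigma$, sets $y_1,\dots,y_m\subseteq\Sigma$ and bits $v_1,\dots,v_m$ such that, for uniform $i\in[m]$,
$$\Pr\big[\operatorname{hit}_i\le1\ \text{ and }\ p(A(X)\cup B(Y)\cup y_i)\ne v_i\oplus\operatorname{hit}_i\big]\le10^{-4}.$$
Let $\operatorname{match}(p)$ be the largest such $m$, or 0 if there is none.

A row has exactly one hit with probability about $10^{-2}$, so a constant answer does not meet this condition. As in Match3$_n$, the answer depends on agreement among three things: two parts of the prefix and a later question. In Reachability, for example, $A(X)$ has an edge from source $i$ to each node $(i,j,X_{ij})$. The set $B(Y)$ has an edge from each node $(i,j,Y_{ij})$ to target $i$. The question $y_i$ marks source $i$ and target $i$.

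**Theorem 1.** *If a randomized adaptive $(a,b)$-BAPO solves a set problem $p$, then $\operatorname{diff}(p)=O(\beta^3)$ and $\operatorname{match}(p)=O(\beta\lambda)$.*

*Proof sketch.* Placing the tokens at random positions reduces attention to retrieval. For either pattern, two players holding $X$ and $Y$ can simulate retrievals cheaply. A short summary leaves their entries nearly independent, and a short conversation leaves most entries nearly uniform. They therefore cannot rule out hits. ∎

### 3.2 Without the patterns, pair searches suffice

**Theorem 2.** *Let $k\ge3$ and $m\ge2$. Suppose a set problem $p$ has $\operatorname{diff}(p)\le k$ and no Match3 pattern of size $m$. Then $p$ is solved by a pairwise BAPO of cost $m^{O(\log k)}\lambda^{O(1)}$.*

*Proof sketch.* There are four steps.

1. *Random samples stabilize the answer.* After enough samples from any distribution have been added to an input, a fresh sample rarely changes $p$. This holds even after an adversary adds a few tokens.
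2. *Every input has a small subset that certifies its answer.* Otherwise, a fixed-point argument produces $m$ matching problems that do not interfere with one another.
3. *Stability against pairs implies stability against larger sets.* Otherwise, some random set changes the answer only when all three of its parts are present.
4. *Pair searches prepare for all suffixes at once.* The suffix side uses retrievals to eliminate candidate certificates. Any obstacle to its progress has a short description, which we call a puzzle. Random pairs resolve a constant fraction of the remaining puzzles, since the survivors would otherwise form a Match3 pattern. The prefix oracle either finds pairs that do nearly as well or learns that many pairs are absent. Both outcomes resolve many puzzles. ∎

Taking $k=\omega$ and $m=\omega+1$ in Theorem 2, and combining it with Theorem 1, gives the characterization.

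**Corollary 1.** *For a set problem $p$, let $\omega=\max\{\operatorname{diff}(p),\operatorname{match}(p),3\}$. Let $\beta^*$ be the least value of $a+b+2$ over adaptive BAPOs solving $p$, with or without randomness. Then*
$$\Omega(\omega^{1/3}/\lambda)\ \le\ \beta^*\ \le\ \omega^{O(\log\omega)}\lambda^{O(1)}.$$

### 3.3 Replacing the prefix oracle by attention

Theorem 1 supplies the hypotheses of Theorem 2 with $k=O(\beta^3)$ and $m=O(\beta\lambda)$.

**Corollary 2.** *A set problem solved by a randomized adaptive $(a,b)$-BAPO is solved by a deterministic pairwise BAPO of cost $(\beta\lambda)^{O(\log\beta)}$. For constant $a$ and $b$, this is $\operatorname{polylog}N$.*

This yields a network with no oracle over the whole prefix. In a *generalized hard-attention layer*, each position selects a position maximizing an arbitrary score of their two states. It then updates its state by an arbitrary function of those two states.

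**Corollary 3.** *Every constant-bandwidth set problem is computed, at all input lengths, by $\operatorname{polylog}N$ generalized hard-attention layers with one head, no causal mask and states of $\operatorname{polylog}N$ bits.*

*Proof.* Run the pairwise BAPO of Corollary 2 with the whole input as its prefix set. The construction in Appendix A.6 allows the suffix set to be empty. Each position stores its token and all results so far. To perform a search, each position first attends to the partner, possibly itself, with which it forms the earliest set in the list. In a second layer, all positions attend to the earliest set found. Retrievals are a special case. ∎

## 4 Low bandwidth implies learnability

A BAPO can have an arbitrarily long description, so counting its parameters gives no learning guarantee. For set problems, bandwidth alone gives one.

A *decision list of width $W$* is a sequence of rules "if $C\subseteq z$, answer $v$" with $|C|\le W$. On input $z$, the first applicable rule is used.

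**Theorem 3.** *Consider the set problems on $\Sigma$ solved by randomized adaptive $(a,b)$-BAPOs.*

1. *Two such problems that agree on all inputs with at most $O(\beta^3)$ distinct tokens agree everywhere.*
2. *Each is a decision list of width $(\beta\lambda)^{O(1)}$. Hence the class is PAC-learnable under every distribution, to error $\varepsilon$ with confidence $1-\delta$, in time $N^{(\beta\lambda)^{O(1)}}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$.*

*Proof sketch.* The first claim follows directly from the bound on $\operatorname{diff}(p)$. For the second, some candidate certificate rules out half of those with the opposite answer. Testing such candidates gives a decision tree with few positive tests on each path. ∎

Some assumption on the problem is necessary. For any $\varphi:\{0,1\}^r\to\{0,1\}$, consider accepting exactly the strings $w|w$ with $\varphi(w)=1$. The Equality protocol of [1] and the doubling argument of [2] solve this with constant bandwidth. There are $2^{2^r}$ such problems over three tokens, and they all agree on inputs of length at most $2r$.

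## 5 Related work

Schnabel et al. [1] introduced BAPOs and proved hardness for individual problems by saturating attention with masking tokens. Tomlinson et al. [2] extended that method to chain-of-thought length and limited the prefix oracle by a self-consistency assumption. Altabaa et al. [3] classified further tasks and compared the model with experiments. We know of no earlier converse to BAPO lower bounds, or learning guarantee derived from BAPO bandwidth.

The closest mathematical work concerns AND-functions, which are the problems $p(x\cup y)$ after complementing the inputs. Knop et al. [5] related their deterministic communication cost to rank and to decision trees. Bhattacharya et al. [6] extended the relationship to randomized and quantum communication. These results do not determine BAPO bandwidth, because one attention step solves disjointness. A constant-bandwidth problem can thus have rank $2^{\Omega(N)}$. We use one lemma of [5], stated in Appendix A.4.

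Several of our techniques adapt older ideas. Theorem 1 uses a product distribution for disjointness, following Babai, Frankl and Simon [7]. It tracks the correlation created by advice as Ko and Weinstein [8] do. The stability lemma resembles sampling bounds in computational geometry [9], and its hitting-set step follows Nisan [10].

The alternation between finding and excluding items comes from the container method [11, 12]. Building a summary by correcting the receiver resembles an argument of Aaronson [13]. Theorem 3 uses the halving idea of Aho, Ullman and Yannakakis [14], Blum's conversion of trees to lists [15], and Rivest's learner [16].

## 6 Discussion

The two patterns describe different burdens. A SetDiff pattern is hard because attention finds what is present, while the answer depends on what is missing. A Match3 pattern is hard because the prefix must compare facts before it knows which comparison will matter.

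**Refining the bounds.** The exponent $O(\log k)$ comes only from Lemma 6. We do not know whether it can be made constant. It is also open whether the pairwise BAPO can be made self-consistent in the sense of [2].

**Limitations.** Corollary 1 has a quasi-polynomial gap and factors of $\log N$, so it does not locate the exact boundary of constant bandwidth. Its upper bound needs attention that reads the summary. The results do not cover promise problems, or problems that depend on order or multiplicity, such as Majority. The network in Corollary 3 may need tables of quasi-polynomial size. Theorem 3 makes no claim about gradient descent.

## 7 Conclusions

For total set problems, adaptive BAPO bandwidth is governed by two patterns, up to quasi-polynomial and polylogarithmic losses. When both patterns are small, a few pair searches prepare the prefix for every possible suffix. Low bandwidth in this setting therefore implies both a simple algorithm and learnability from examples.

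## A Proofs

### A.1 Removing positions

In a *retrieval scheme*, one side holds a set $x$ and sends a summary. The other side holds a set $y$, makes adaptive retrievals from $x$, and outputs $p(x\cup y)$. Randomness is shared.

**Lemma 1.** *A randomized adaptive $(a,b)$-BAPO for $p$ gives a retrieval scheme with $O(\beta)$ summary bits, $O(\beta)$ retrievals and error at most $10^{-5}$ on every $(x,y)$.*

*Proof.* One retrieval finds the first token $u_0$ of $x$ in a fixed order. If there is none, output $p(y)$.

Otherwise, let $n=100N(N+b)$ and draw a shared uniform map $\pi:\Sigma\to[n]$. Abort if it is not injective, which has probability at most $0.01$. Form a prefix of length $n$ with each $u\in x\setminus\{u_0\}$ at position $\pi(u)$, and $u_0$ everywhere else. The suffix lists $y\cup\{u_0\}$. Send the BAPO's summary of this prefix.

To simulate an attention step, rank the entries $(u,t)$ of positive score by score, then position, then token. Let $F$ be the set of tokens other than $u_0$ retrieved so far.

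1. Let $e=(u_0,t)$ be the best entry with $t\notin\pi(F)$, if one exists. Use a retrieval to test whether some $u\in x\setminus\{u_0\}$ has $\pi(u)=t$. If so, call this a *collision*, add $u$ to $F$, and repeat.
2. Retrieve the best $u\in x\setminus\{u_0\}$ whose entry $(u,\pi(u))$ has positive score and outranks $e$, if $e$ exists. Return this entry if it is found. Otherwise return $e$, or $\bot$ if there is no $e$.

This simulates the step exactly. Abort at collision number $r=a+1$, so that there are $O(\beta)$ retrievals in total.

To bound the chance of this abort, fix the BAPO's randomness and a possible summary. Record the step number and token of each of the first $r$ collisions. There are at most $(bN)^r$ records, and the recorded tokens are distinct.

A recorded token is never retrieved before its collision. So the record and the values of $\pi$ on the other tokens let us replay the run, which determines $\pi$ on the recorded tokens. Each record therefore occurs with probability at most $n^{-r}$. A union bound over summaries gives abort probability at most $2^a(bN/n)^{a+1}\le0.01$.

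The total error is below $0.36$. Take a majority over a constant number of repetitions. ∎

### A.2 The lower bounds

**Lemma 2.** *There is a constant $c>0$ with the following property. Let $X,Y$ be as in Definition 4. A helper who sees both announces one of at most $2^{cm}$ messages. Two players holding $X$ and $Y$ then run a deterministic protocol of expected length at most $cm^2$ bits. Suppose the announcement and transcript determine bits $o_1,\dots,o_m$. Then, for uniform $i$,*
$$\Pr[\operatorname{hit}_i\le1\text{ and }o_i\ne\operatorname{hit}_i]\ge10^{-3}.$$

*Proof.* Let $\alpha$ be the announcement, and let $\Pi$ be $\alpha$ together with the transcript. Conditioning on a message computed from one player's input and the history cannot increase the mutual information between the inputs. Thus
$$I(X;Y\mid\Pi)\le I(X;Y\mid\alpha)\le H(\alpha)\le cm.$$
Also $H(\Pi)\le2cm^2$. Index the cells by $t\in[m^2]$ and put $W_t=(\Pi,X_{<t},Y_{<t})$. The chain rule gives
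$$\sum_t I(X_t;Y_t\mid W_t)\le cm,\qquad \sum_t\big(2\log q-H(X_t,Y_t\mid W_t)\big)\le2cm^2.$$

Call $(t,w)$ *good* if the law of $(X_t,Y_t)$ given $W_t=w$ has two properties. Both marginals are within total variation $1/8$ of uniform, and its KL divergence from the product of its marginals is at most $1/(8q)$. Since $q=100m$, the inequalities of Pinsker and Markov show that $(t,W_t)$ is bad with probability $O(c)$ for uniform $t$. Choose $c$ to make this at most $0.01$.

For a good pair with marginals $\mu_1,\mu_2$, the product law gives a hit with probability
$$\sum_\sigma\mu_1(\sigma)\mu_2(\sigma)\ge\frac1q\Big(\sum_\sigma\min\{\mu_1(\sigma),\mu_2(\sigma)\}\Big)^2\ge\frac{9}{16q}>\frac1{2q}.$$
If an event has probabilities $\theta$ and $\theta'$ under two laws, their KL divergence is at least $(\sqrt\theta-\sqrt{\theta'})^2$. The true conditional hit probability is therefore at least $1/(8q)$.

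Suppose the error is below $10^{-3}$. Since $\Pr[\operatorname{hit}_i=0]\ge0.99$, we have $\Pr[o_i=0]\ge0.98$. Every $W_t$ determines all the outputs. Summing over the cells of row $i$ gives
$$\mathbb E\big[\operatorname{hit}_i\cdot\mathbf 1[o_i=0]\big]\ge\frac{m(0.98-0.01)}{8q}>1.2\cdot10^{-3}.$$
But this expectation is at most the error plus $\mathbb E[\operatorname{hit}_i(\operatorname{hit}_i-1)]$, and the latter is at most $10^{-4}$. This is a contradiction. ∎

*Proof of Theorem 1.* Take the scheme of Lemma 1. In each reduction below, fix its randomness so that its average error is at most $10^{-5}$. The helper announces the summary of $x$, and the players simulate the scheme for each of $y_1,\dots,y_m$.

For a Match3 pattern, let $x=A(X)\cup B(Y)$. To simulate a retrieval, each player announces the first listed token in their own set. The total communication is $O(m\beta\lambda)$. Let $o_i$ be the $i$th output XORed with $v_i$. The error is at most $10^{-4}+10^{-5}$, so Lemma 2 forces $m=O(\beta\lambda)$.

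For a SetDiff pattern of size at least $m^2$, label $m^2$ of its blocks $E_{ij}$. Put
$$x=z\setminus\bigcup_{(i,j)\text{ a hit}}E_{ij},\qquad y_i=z\setminus\bigcup_jE_{ij}.$$
If $\operatorname{hit}_i\le1$, then $p(x\cup y_i)=p(z)\oplus\operatorname{hit}_i$.

To simulate a retrieval, walk down its list. At a token in a block $E_{ij}$ of unknown status, exchange $X_{ij}$ and $Y_{ij}$. Each exchange either ends the retrieval or discovers a new hit, and the expected number of hits is $m/100$. The expected total communication is $O(m\beta\log q)$. Lemma 2 forces $m=O(\beta\log\beta)$. Hence $\operatorname{diff}(p)=O(\beta^2\log^2\beta)=O(\beta^3)$. ∎

### A.3 Random samples stabilize the answer

In A.3–A.6 we assume the hypotheses of Theorem 2. We will construct Match3 patterns at random and bound their error on average over the construction. If this average is at most $10^{-4}$, some outcome is a pattern, which is a contradiction.

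We use three terms throughout.

- A set $D$ *flips* $Z$ if $p(Z\cup D)\ne p(Z)$.
- A set $D$ *disturbs* $Z$ if some subset of $D$ flips $Z$.
- A set $Z$ is *$(s,\varepsilon)$-stable* for a distribution $\nu$ on sets if $\Pr_{D\sim\nu}[D\text{ flips }Z\cup R]\le\varepsilon$ for every $R\subseteq\Sigma$ with $|R|\le s$.

We identify a token with its singleton set.

**Lemma 3.** *For any sets $Z_1,\dots,Z_r,W$, there is $W'\subseteq W$ with $|W'|\le kr$ and $p(Z_j\cup W')=p(Z_j\cup W)$ for all $j$. In particular, a set that disturbs $Z$ has a subset of size at most $k$ that flips $Z$.*

*Proof.* Take a minimal $W'$ satisfying the equalities. Deleting any one of its tokens changes $p(Z_j\cup W')$ for some $j$. For each $j$, at most $\operatorname{diff}(p)\le k$ tokens do so. ∎

For an integer $s\ge1$ and $0<\varepsilon<1$, define
$$M(s,\varepsilon)=\big\lceil2k(s\lambda+20)^2/\varepsilon\big\rceil.$$

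**Lemma 4.** *Fix any $Z$ and $\nu$, and let $S$ be the union of $M=M(s,\varepsilon)$ independent samples from $\nu$. Then $Z\cup S$ is $(s,\varepsilon)$-stable for $\nu$ with probability at least $1-10^{-6}$.*

*Proof.* Put $t=s\lambda+20$, fix $R$, and draw $D_1,\dots,D_{M+t}$ independently from $\nu$. For $F\subseteq[M+t]$, let
$$\phi(F)=p\Big(Z\cup R\cup\bigcup_{i\notin F}D_i\Big).$$
Call a $t$-element set $F$ *special* if $\phi(F\setminus\{i\})\ne\phi(F)$ for every $i\in F$. We show that there are always at most $(kt)^t$ special sets.

Fix $F'$. Consider the sets $J$ disjoint from $F'$ with $|J|\le t$ and $\phi(F'\cup J)\ne\phi(F')$. Disjoint sets $J$ remove disjoint sets of tokens from the input defining $\phi(F')$. So a maximal pairwise disjoint family of them has at most $k$ members. Its union $U(F')$ has size at most $kt$ and meets every such $J$.

Now suppose that $F$ is special and $F'\subsetneq F$, and pick $i\in F\setminus F'$. One of $\phi(F)$ and $\phi(F\setminus\{i\})$ differs from $\phi(F')$, so $F\setminus F'$ meets $U(F')$. Every special set can thus be built from $\emptyset$ in $t$ steps, with at most $kt$ choices per step. This proves the count.

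Let $S=D_1\cup\dots\cup D_M$ and $\eta=\Pr_{D\sim\nu}[D\text{ flips }Z\cup R\cup S]$. The last $t$ indices form a special set with probability $\mathbb E\,\eta^t$. By symmetry,
$$\mathbb E\,\eta^t\le(kt)^t\Big/\binom{M+t}{t}\le(kt^2/M)^t\le(\varepsilon/2)^t.$$
Thus $\Pr[\eta>\varepsilon]\le2^{-t}$. Take a union bound over the at most $2^{s\lambda}$ choices of $R$. ∎

### A.4 Every input has a small certificate

A *certificate* for $z$ is a set $C\subseteq z$ such that $p(w)=p(z)$ whenever $C\subseteq w\subseteq z$. Equivalently, $z$ does not disturb $C$.

We use the following result of Knop et al. [5, Claim 2.15 and Lemma 3.2], restated with the inputs complemented.

**Fact.** *If $\operatorname{diff}(p)\le k$, there is $\gamma=\Omega(1/k^2)$ with $\gamma\le1$ such that every nonempty $z$ has a distribution $\mu$ on its tokens satisfying $\mu(z\setminus w)\ge\gamma$ for all $w\subseteq z$ with $p(w)\ne p(z)$.*

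**Lemma 5.** *Every set has a certificate of size at most $K$, where $K=(km\lambda)^{O(1)}$.*

*Proof.* Set
$$d=k(m+1)+m,\qquad s=md,\qquad\varepsilon=10^{-5}\gamma/m,\qquad M=M(s,\varepsilon),\qquad K=M(d+1).$$
Suppose $z$ has no certificate of size at most $K$. Complementing $p$ if necessary, assume $p(z)=1$. Let $\mu$ be given by the Fact.

For each $T\subseteq z$ with $|T|\le K$, choose a maximal $w_T$ with $T\subseteq w_T\subseteq z$ and $p(w_T)=0$. Then $p(w_T\cup\{u\})=1$ for every $u\in z\setminus w_T$.

*One row.* Given $T$, draw independent tokens $u_{j,\sigma}$ for $j\in[m]$ and $\sigma\in[q]$, from $\mu$ conditioned on $z\setminus w_T$. For $\xi\in[q]^m$, Lemma 3 gives $A_T(\xi)\subseteq w_T$ of size at most $k(m+1)$ such that
$$p(T\cup A_T(\xi))=0,\qquad p\big(T\cup A_T(\xi)\cup\{u_{j,\xi_j}\}\big)=1\quad\text{for all }j.$$
Choose it by a fixed rule that uses only $T$ and the $m$ tokens $u_{j,\xi_j}$. Let $B_T(\zeta)=\{u_{j,\zeta_j}:j\in[m]\}$. Let $\nu_T$ be the law of $A_T(\xi)\cup B_T(\zeta)$, over the random tokens and independent uniform $\xi,\zeta$. It is a distribution on subsets of $z$ of size at most $d$.

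*A fixed point.* For any distribution $\nu$ on such subsets, let $T(\nu)$ be the union of $M$ samples from $\nu$ and $M$ samples from $\mu$, all independent. Then $|T(\nu)|\le K$. The map $\nu\mapsto\mathbb E\,\nu_{T(\nu)}$ is a polynomial map from a finite-dimensional simplex to itself. By Brouwer's theorem, it has a fixed point $\nu^*$.

*The pattern.* Draw $T_1,\dots,T_m$ independently as $T(\nu^*)$, and draw an independent row $(A_i,B_i)$ for each. Writing $X_i,Y_i$ for the rows of the matrices, put
$$A(X)=\bigcup_iA_i(X_i),\qquad B(Y)=\bigcup_iB_i(Y_i),\qquad y_i=T_i,\qquad v_i=0.$$

Fix $i$. By Lemma 4, $T_i$ is $(s,\varepsilon)$-stable for both $\mu$ and $\nu^*$, except with probability $2\cdot10^{-6}$. Condition on such a $T_i$, on $X_i,Y_i$ with $\operatorname{hit}_i\le1$, and on the tokens indexed by $X_i$. Start from $T_i\cup A_i(X_i)$, together with the token at the hit if there is one. This set has value $\operatorname{hit}_i$.

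Add the remaining tokens of $B_i(Y_i)$ one at a time. They are fresh samples from $\mu$ conditioned on a set of mass at least $\gamma$. Each therefore flips the current set with probability at most $\varepsilon/\gamma$.

Then add $A_{i'}(X_{i'})\cup B_{i'}(Y_{i'})$ for each $i'\ne i$. By the fixed-point property, these are fresh samples from $\nu^*$, so each flips the current set with probability at most $\varepsilon$. Stability applies throughout, because at most $s$ tokens are added to $T_i$.

The average error is at most $2\cdot10^{-6}+m\varepsilon/\gamma+m\varepsilon<10^{-4}$, a contradiction. ∎

### A.5 Pairs control larger sets

Fix
$$s_0=102km^2,\qquad\varepsilon_0=10^{-7}/m^2,\qquad\ell=\lceil4\log k\rceil.$$
For $r\in\{1,2\}$, an *$(r+1)$-part trigger over $Z$* is a random tuple of sets $(P_0,\dots,P_r)$ with two properties:

- Its union has at most $k$ tokens and always flips $Z$.
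- For each proper subset $I\subsetneq\{0,\dots,r\}$, the set $Z$ is $(s_0,\varepsilon_0)$-stable for the law of $\bigcup_{i\in I}P_i$.

For a distribution $\nu$ on nonempty sets, define $\nu^{(r)}$ as follows. Draw $D\sim\nu$, and take the set formed by $r$ independent uniform tokens of $D$.

**Lemma 6.** *Let $r\in\{1,2\}$, and let $\nu$ be supported on nonempty sets of size at most $d$. Suppose $Z$ is $(s+\ell s_0,\ \eta\varepsilon_0^\ell/d^r)$-stable for $\nu^{(r)}$. Suppose also that $D\sim\nu$ disturbs $Z\cup R$ with probability greater than $\eta$, for some $|R|\le s$.*

*Then there is an $(r+1)$-part trigger over $Z\cup R'$ for some $|R'|\le s+\ell s_0$. Its union always lies inside a set in the support of $\nu$.*

*Proof.* Put $j_0=k$ and $j_{t+1}=j_t-\lfloor j_t/(r+1)\rfloor$. While $j_t>r$, we have $r\le j_{t+1}\le\frac45j_t$. So $j_\tau=r$ for some $\tau\le\ell$. Define
$$\eta_t=\max_{|R|\le s+ts_0}\ \Pr_{D\sim\nu}\big[\text{a subset of }D\text{ of size at most }j_t\text{ flips }Z\cup R\big].$$
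Lemma 3 gives $\eta_0>\eta$. Given $D$, each of its nonempty subsets of size at most $r$ is chosen by $\nu^{(r)}$ with probability at least $d^{-r}$. Stability therefore gives $\eta_\tau\le\eta\varepsilon_0^\ell$. Hence $\eta_{t+1}<\varepsilon_0\eta_t$ for some $t<\tau$.

Let $R'$ attain $\eta_t$. Condition $D$ on the corresponding event, and choose a flipping subset of size at most $j_t$. Place its tokens in $j_t$ slots, some possibly empty. Divide the slots into $r+1$ groups, each with at least $\lfloor j_t/(r+1)\rfloor$ slots. These groups are the parts.

Any union of at most $r$ parts is a subset of $D$ of size at most $j_{t+1}$. For every $|R''|\le s_0$, it flips $Z\cup R'\cup R''$ with conditional probability at most $\eta_{t+1}/\eta_t<\varepsilon_0$. ∎

**Lemma 7.** *Let $\nu$ be supported on nonempty sets of size at most $d$, and let $Z$ be $(s+\ell s_0,\ \eta\varepsilon_0^\ell/d^2)$-stable for $\nu^{(2)}$. Then $D\sim\nu$ disturbs $Z\cup R$ with probability at most $\eta$, for every $|R|\le s$.*

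*Proof.* Otherwise, Lemma 6 gives a three-part trigger over some set $Z'$. Take an independent copy of it for every $(i,j,\sigma)\in[m]^2\times[q]$, and put
$$A(X)=\bigcup_{i,j}P_0^{\,i,j,X_{ij}},\qquad B(Y)=\bigcup_{i,j}P_1^{\,i,j,Y_{ij}},\qquad y_i=Z'\cup\bigcup_{j,\sigma}P_2^{\,i,j,\sigma},\qquad v_i=p(Z').$$

Fix $i,X,Y$ with $\operatorname{hit}_i\le1$. At most $qm+2m^2=102m^2$ copies contribute to $A(X)\cup B(Y)\cup y_i$. Only a copy at a hit in row $i$ contributes all three parts.

Start from $Z'$ together with that copy, if it exists. This set has value $v_i\oplus\operatorname{hit}_i$. Add the other contributions one copy at a time. Each is independent of the current set, which exceeds $Z'$ by at most $s_0$ tokens. The error is thus at most $102m^2\varepsilon_0<10^{-4}$, a contradiction. ∎

### A.6 Constructing the pairwise BAPO

The next lemma lets searches imitate random sampling. An *item* is a set of one or two tokens.

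**Lemma 8.** *Let $\mu$ be a distribution on items, let $\Phi$ be a $[0,1]$-valued function of $M$ items, and let $0<\delta<1$. With at most $M$ pair searches in $x$, one can deterministically find either*

1. *$M$ items contained in $x$ on which $\Phi\ge\mathbb E_{\mu^M}\Phi-\delta$, or*
2. *a family of items of $\mu$-mass at least $\delta/(2M)$, none of which is contained in $x$.*

*If $\mu$ is supported on single tokens, retrievals suffice.*

*Proof.* Put $\theta=\delta/M$ and choose the items one at a time. Call an item in the support of $\mu$ acceptable if choosing it next lowers the conditional expectation of $\Phi$ by at most $\theta$.

Let $\pi$ be the mass of the acceptable items. The mean change is zero and the change never exceeds 1, so $(1-\pi)\theta\le\pi$. Hence $\pi\ge\theta/2$. Search for an acceptable item. A failed search gives outcome 2, and $M$ successful searches give outcome 1. ∎

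**Parameters.** With $K$ from Lemma 5, define in order
$$M_1=M\big(\ell s_0,\ \varepsilon_0^\ell/(8K)\big),\qquad L=100(M_1+1)^2,\qquad d=2KL,$$
$$s=(m+1)d+M_1+\ell s_0,\qquad\eta=10^{-5}/m,\qquad M_2=M\big(s+\ell s_0,\ \eta\varepsilon_0^\ell/d^2\big).$$
The numbers $K,M_1,L,M_2$ are all at most $m^{O(\log k)}\lambda^{O(1)}$.

**States.** A *state* $(T,G)$ consists of a token set $T$ and a family $G$ of items. A set is *$G$-free* if it contains no member of $G$. The state is *valid* for $x$ if $T\subseteq x$ and $x$ is $G$-free.

**Duels.** A *candidate* is a set $C$ of size at most $K$, and its value is $p(C)$. A *duel* is a triple $(C^0,C^1,D)$, where $C^v$ is a candidate of value $v$ and $\emptyset\ne D\subseteq C^0\cup C^1$. Think of $D$ as the tokens that the suffix does not supply.

A set $Z$ *settles* the duel if it disturbs $C^0$ or $C^1$. We have
$$Z\supseteq(C^0\cup C^1)\setminus D\ \text{ and }\ Z\text{ does not settle the duel}\quad\Longrightarrow\quad D\text{ disturbs }Z.\tag{1}$$
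Indeed, in this case $p(Z\cup(C^v\cap D))=p(Z\cup C^v)=v$ for both values of $v$.

**Puzzles.** A *puzzle* $\kappa$ is a sequence of $L$ duels. There are at most $2^{4KL\lambda}$ puzzles. Each determines the following objects.

- $V_\kappa$ is the union of its sets $D$.
- $y_\kappa$ is the union of its sets $(C^0\cup C^1)\setminus D$.
- $\nu_\kappa$ is the law of $D$ in a uniformly chosen duel of $\kappa$.
- $S_\kappa$ is the union of $M_1$ independent samples from $\nu_\kappa^{(1)}$.

Both $V_\kappa$ and $y_\kappa$ have size at most $d$. The puzzle is *open* at $(T,G)$ if $V_\kappa$ is $G$-free and
$$\Pr\big[y_\kappa\cup T\cup S_\kappa\text{ settles an independent uniform duel of }\kappa\big]\le1/10.$$
Otherwise it is *closed*. A closed puzzle stays closed when $T$ or $G$ grows.

**Lemma 9.** *The prefix oracle can reach a state that is valid for $x$ and has no open puzzle, using $O(M_2^2KL\lambda)$ pair searches.*

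*Proof.* Start from $(\emptyset,\emptyset)$. At a state $(T,G)$, let $\mathcal O\ne\emptyset$ be the set of open puzzles. Let $\nu$ be the law of $V_\kappa$ for uniform $\kappa\in\mathcal O$. Form $T^+$ by adding $M_2$ independent samples from $\nu^{(2)}$ to $T$. Let $\Phi$ be the fraction of $\mathcal O$ that is closed at $(T^+,G)$.

By Lemmas 4 and 7, with probability at least $1-10^{-6}$,
$$\Pr_{\kappa\in\mathcal O}[V_\kappa\text{ disturbs }T^+\cup R]\le\eta\quad\text{for every }|R|\le s.\tag{2}$$
We claim that (2) implies $\Phi\ge1/2$. Suppose instead that the set $\mathcal O^+$ of puzzles still open contains more than half of $\mathcal O$.

Fix $\kappa\in\mathcal O^+$ and consider $Z=y_\kappa\cup T^+\cup S_\kappa$. By Markov's inequality, $Z$ settles more than half of the duels with probability at most $1/5$. By Lemma 4, it is $(\ell s_0,\varepsilon_0^\ell/(8K))$-stable for $\nu_\kappa^{(1)}$ with probability at least $1-10^{-6}$. Fix an outcome that is stable and settles at most half of the duels.

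By (1), $D\sim\nu_\kappa$ disturbs $Z$ with probability at least $1/2$. Apply Lemma 6 with $r=1$, with $R=\emptyset$, size bound $2K$ and threshold $1/4$. It gives a two-part trigger whose parts lie in $V_\kappa$. The trigger is over a set $Z_\kappa\supseteq T^+$ with $|Z_\kappa\setminus T^+|\le d+M_1+\ell s_0$.

Now draw $\kappa_1,\dots,\kappa_m$ independently and uniformly from $\mathcal O^+$. For each $(i,j,\sigma)$, take an independent copy of the trigger of $\kappa_i$. Put
$$A(X)=\bigcup_{i,j}P_0^{\,i,j,X_{ij}},\qquad B(Y)=\bigcup_{i,j}P_1^{\,i,j,Y_{ij}},\qquad y_i=Z_{\kappa_i},\qquad v_i=p(y_i).$$

Fix $i,X,Y$ with $\operatorname{hit}_i\le1$. Start from $y_i$ together with the complete copy at the hit in row $i$, if there is one. This set has value $v_i\oplus\operatorname{hit}_i$. The rest of row $i$ consists of at most $2m$ single parts from distinct copies. By the trigger's stability, adding them changes the value with probability at most $2m\varepsilon_0$.

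Next add the other rows one at a time. Row $i'$ contributes a subset of $V_{\kappa_{i'}}$, and $\kappa_{i'}$ is independent of the current set. That set exceeds $T^+$ by at most $s$ tokens. By (2) and $|\mathcal O^+|>|\mathcal O|/2$, each row flips it with probability at most $2\eta$. The total error is at most $2m\varepsilon_0+2m\eta<10^{-4}$. This contradiction proves the claim.

Thus $\mathbb E\Phi\ge0.49$. Apply Lemma 8 with $\delta=1/4$.

- In outcome 1, adding the tokens found to $T$ closes at least a $0.24$ fraction of $\mathcal O$.
- In outcome 2, add the excluded items to $G$. At least a $1/(8M_2)$ fraction of the sets $V_\kappa$ contain one of them, so those puzzles close.

The state remains valid in both cases. After $O(M_2KL\lambda)$ rounds, no puzzle is open. ∎

**Lemma 10.** *Suppose $(T,G)$ is valid for $x$ and has no open puzzle. Given this state and any set $y$, the suffix side can compute $p(x\cup y)$ with $O(M_1^2K^2L^2\lambda)$ retrievals.*

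*Proof.* The suffix side maintains a valid state $(T',G')$ extending $(T,G)$. It *keeps* a candidate $C$ if $y\cup T'$ does not disturb $C$ and $(C\setminus y)\cup T'$ is $G'$-free. Discarded candidates never return. A certificate for $x\cup y$ from Lemma 5 is always kept. So if all kept candidates have the same value, that value is the answer.

Otherwise, form a random duel. Choose $C^0$ and $C^1$ independently and uniformly among the kept candidates of each value, and put $D=(C^0\cup C^1)\setminus y$. This set is nonempty, since otherwise $y$ would disturb one of the two candidates.

Let $\mu$ be the law of a uniform token of $D$. For $M_1$ given tokens, let $\Phi$ be the probability that adding them to $T'$ discards a candidate of a random duel. We claim that
$$\mathbb E_{\mu^{M_1}}\Phi\ge\rho,\qquad\text{where }\rho=\frac1{100KL^2}.$$
Suppose not, and form a puzzle $\kappa$ from $L$ independent random duels. We show that it is open at $(T,G)$ with positive probability.

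*The set $V_\kappa$ is usually $G$-free.* Take two independent random duels. A uniform token of the first duel's $D$ discards a candidate of the second with probability less than $\rho$. So some token of that $D$ does so with probability at most $2K\rho$.

A member of $G$ inside $V_\kappa$ cannot lie in $C\setminus y$ for a single kept candidate $C$. It must be a pair $\{u,u'\}$ with $u\in C\setminus y$ and $u'\in C'\setminus y$, for two of the $2L$ sampled candidates. Adding $u$ to $T'$ would then discard $C'$. Any two sampled candidates are independent, so they are distributed as candidates from two independent duels. A union bound shows that $V_\kappa$ fails to be $G$-free with probability at most $\binom{2L}{2}\cdot2K\rho\le0.04$.

*Few duels are settled.* Sampling $S_\kappa$ and a test duel uses $M_1+1$ uniform indices in $[L]$. They are distinct except with probability at most $1/200$. Given distinct indices, and averaging over $\kappa$, the tokens are independent samples from $\mu$ and the test duel is independent of them.

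Since $y_\kappa\subseteq y$ and $T\subseteq T'$, settling the test duel implies discarding one of its candidates. The settling probability therefore has mean at most $\rho+1/200\le0.015$. It exceeds $1/10$ with probability at most $0.15$.

So $\kappa$ is open with probability at least $0.81$. This contradiction proves the claim.

Apply Lemma 8 with $\delta=\rho/2$. Add the retrieved tokens to $T'$, or add the excluded tokens to $G'$. Either way, at least a $\rho/(4M_1)$ fraction of the pairs $(C^0,C^1)$ lose a candidate. There are initially at most $2^{2K\lambda}$ such pairs. Hence $O(K\lambda M_1/\rho)$ rounds suffice, each with at most $M_1$ retrievals. ∎

*Proof of Theorem 2.* The prefix oracle runs Lemma 9 and sends its search results. The suffix side replays this deterministic procedure to recover $(T,G)$, and then runs Lemma 10. Both costs are $m^{O(\log k)}\lambda^{O(1)}$. ∎

### A.7 Learning

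*Proof of Theorem 3.* By Theorem 1, every problem in the class satisfies the hypotheses of Theorem 2 with some $k=O(\beta^3)$ and $m=O(\beta\lambda)$.

For part 1, let $z$ be a minimal set on which $p$ and $p'$ disagree. Deleting any one token of $z$ changes one of the two answers. So $|z|\le2k$.

For part 2, Lemma 5 gives certificates of size at most $K=(\beta\lambda)^{O(1)}$. We build a decision tree for an unknown input $z$, starting with all candidates kept.

For any two candidates of opposite values, at least one disturbs the other, because their union cannot have both values. So while both values remain, some kept candidate $C$ disturbs at least half of the kept candidates of the opposite value. Test whether $C\subseteq z$. If not, discard $C$. If so, discard all candidates that it disturbs. A certificate for $z$ is never discarded, so the tree can stop when only one value remains.

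Each test discards a candidate, so the tree is finite. Each positive test at least halves the number of kept pairs of opposite values. Thus a path has at most $2K\lambda+1$ positive tests.

Label each leaf with the union of the sets tested positively on its path. Order the leaves depth-first, with positive branches first. The input $z$ contains the label of its own leaf. Every earlier leaf requires a test that $z$ failed, so $z$ does not contain its label. The leaves therefore form a decision list of width $W=K(2K\lambda+1)$.

Finally, decision lists whose conditions are conjunctions of at most $W$ literals on $N$ variables are PAC-learnable under every distribution in time $\operatorname{poly}(N^W,1/\varepsilon,\log(1/\delta))$ [16]. ∎
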